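# Short Proofs of the Trade-Offs between Fairness, Interpretability, and Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Agarwal (2020), building on Kleinberg and Mullainathan (2019), proved that a classifier which pools distinguishable applicants in a structured way can always be strictly improved in both fairness and accuracy. The proofs we know of move some applicants to a new position in the ranking, and then track the effect over several ranges of admission rates. We give a proof in which no cell overtakes another. We cut one cell into two equal halves and exchange a small mass of applicants between them. A single identity then describes the effect at every admission rate. The proof is self-contained, needs no genericity assumption, and extends to all the variants of the theorem. We also give a condensed proof of Agarwal's second result, that pure differential privacy and approximate fairness force a learner to output constant classifiers.

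## 1 Introduction

A lender or an admissions office may want its decision rule to be accurate, fair, easy to understand, and safe for the people whose data trained it. Agarwal (2020) gave two results showing that these goals conflict. We revisit their proofs, keeping the original theorem numbers.

The **first main result** (Theorem 1, with variants in Theorems 2–4) is our principal subject. It concerns classifiers that pool applicants into cells and admit the cells in order of average quality. At one fixed admission rate, an improvement is easy to find: trade a weak applicant for a strong one from the same cell. The difficulty is to find one new partition whose own ranking does at least as well at *all* rates. We show that the trade itself gives such a partition. If a vector $\nu$ describes a trade within a cell $K$, we replace $K$ by the two cells

$$\tfrac12K+t\nu\qquad\text{and}\qquad \tfrac12K-t\nu$$

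for a small $t>0$. At every rate, the admitted population changes by a non-negative multiple of $\nu$. So only the one trade has to be evaluated.

The **second main result** (Theorem 5) is the incompatibility of fairness with pure differential privacy. Its original proof is already short. We condense it to one inequality, but claim no new idea there.

## 2 Related Work

The model of simple classifiers is due to Kleinberg and Mullainathan (2019), who proved strict improvability in accuracy and equity under a disadvantage assumption. Agarwal (2020, 2021) introduced the fairness objective used here, and showed that it can be improved without that assumption. Both arguments separate under-rated disadvantaged applicants, or over-rated advantaged ones, into a cell of their own. These are the closest proofs we know, and we compare them with ours in Section 3.4. Ferry et al. (2023) survey the area.

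Our split is a mean-preserving spread (Rothschild and Stiglitz 1970), a standard device in information design (Kamenica and Gentzkow 2011). Our contribution is the observation that a small symmetric spread reduces the improvability theorem to evaluating one vector. Garg, Kim, and Reingold (2019) also study how refining a predictor helps fairness, in a setting where the decision rule is re-optimised under fairness constraints.

Cummings et al. (2019) stated a privacy impossibility for exact equal opportunity. Agarwal (2020) identified a gap in their argument and proved the approximate version. Section 4 follows Agarwal's strategy, phrased through the standard group privacy inequality (Dwork and Roth 2014).

## 3 Trade-Offs between Fairness and Interpretability

**Informal Version of Result** A score-increasing trade inside a cell can be built into the partition, at the price of one extra cell. Every simple classifier has such a trade that also increases fairness.

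### 3.1 Formalising the Framework

**Features** An applicant has one of $n$ feature vectors, belongs to the advantaged group $A$ or the disadvantaged group $D$, and is either good or bad. The applicants with feature vector $i$ form two *rows*, $A_i$ and $D_i$, according to their group. A row $x$ has probability mass $\mu(x)$. Its *score* $s(x)\in[0,1]$ is the probability that an applicant in it is good.

We describe a population by the vector of masses it takes from each row, and identify a row with the corresponding unit vector. For any vector $C$, put

$$|C|=\sum_x C(x),\qquad s(C)=\sum_x C(x)s(x).$$

Both expressions are linear in $C$, which may have negative entries.

**Partitions and Cells** A *cell* is a non-zero vector $C\ge0$. It *contains* the rows $x$ with $C(x)>0$, and its score is $\mathcal S(C)=s(C)/|C|$. A *partition* is a finite list of cells with sum $\mu$.

Every partition can be implemented from the features and group alone, by sending an applicant in row $x$ to cell $C$ with probability $C(x)/\mu(x)$. The improving partitions in both earlier works also use such randomisation.

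### 3.2 Classifiers

A partition $h$ classifies as follows. Merge cells of equal score, and lay the resulting cells along $[0,1]$ in decreasing order of score, giving each cell $C$ an interval of length $|C|$. At admission rate $r\in(0,1]$, let $p_C(r)$ be the fraction of this interval that lies in $[0,r]$. Each member of $C$ is admitted with probability $p_C(r)$. The admitted population is therefore

$$h_r=\sum_C p_C(r)\,C. \tag{1}$$

**Modelling Simple Classifiers** A *simplification* is a partition obtained by merging whole rows. A cell is *non-trivial* if it contains two rows with different scores. A simplification is

- *non-trivial* if it has a non-trivial cell;
- *group-agnostic* if $A_i$ and $D_i$ lie in the same cell for every $i$;
- *graded* if, for each cell $C$, one of the sets $\{i:C(A_i)>0\}$ and $\{i:C(D_i)>0\}$ includes the other.

**Evaluating Classifiers** Let $e(C)=\sum_i C(D_i)$. The three objectives are

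$$\text{Accuracy}=\frac{s(h_r)}{r},\qquad \text{Equity}=\frac{e(h_r)}{r},\qquad \text{Fairness}=-\gamma FN_D-(1-\gamma)FP_A,$$

where $0<\gamma<1$ and

$$FN_D=\frac1{N_D}\sum_{x\in D}s(x)\big(\mu(x)-h_r(x)\big),\qquad FP_A=\frac1{N_A}\sum_{x\in A}\big(1-s(x)\big)h_r(x).$$

Here $N_D$ is the mass of good applicants in $D$, and $N_A$ is the mass of bad applicants in $A$. Any other positive constants would serve equally well. Put $\alpha=\gamma/N_D$ and $\beta=(1-\gamma)/N_A$. Up to an additive constant, fairness equals $\varphi(h_r)$, where $\varphi$ is the linear function with

$$\varphi(x)=\alpha s(x)\quad(x\in D),\qquad \varphi(x)=-\beta\big(1-s(x)\big)\quad(x\in A).$$

Thus, at each rate, accuracy, fairness, and equity are compared by the linear functions $s$, $\varphi$, and $e$.

**Comparing Two Classifiers** A partition $h$ *improves* an objective over $w$ if it does at least as well at every rate. It *strictly improves* the objective if it also does better at some rate.

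### 3.3 Group Agnostic Case

**Theorem 1.** *If $w$ is a non-trivial group-agnostic simplification, then some partition $h$ strictly improves both accuracy and fairness over $w$.*

**Assumptions on the Data Distribution** Throughout Section 3 we make two of the three original assumptions.

1. *Equality:* $A_i$ and $D_i$ have the same score, written $s_i$.
2. *Denseness:* the masses $a_i=\mu(A_i)$ and $d_i=\mu(D_i)$ are positive.

The third, genericity, forbids coincidences among average scores. We do not need it.

**Splitting Lemma.** *Let $K$ be a cell of a partition $w$. Let $\nu$ be a vector supported on the rows contained in $K$, with $|\nu|=0$ and $s(\nu)>0$. Then there is a partition $h$ such that, for every $r$,*

$$h_r=w_r+\lambda(r)\,\nu\qquad\text{with }\lambda(r)\ge0.$$

*Moreover, $\lambda>0$ in the interior of the interval that $K$ occupies after ties are merged.*

*Proof.* Merge the tied cells of $w$, which can only enlarge $K$. Form $h$ by replacing $K$ with $K_\pm=\frac12K\pm t\nu$. These vectors have mass $|K|/2$ and scores $\mathcal S(K)\pm 2t\,s(\nu)/|K|$. For small $t>0$ they are non-negative, and their scores compare with those of the other cells just as $\mathcal S(K)$ does. So $K_+$ and $K_-$ occupy the left and right halves of the interval of $K$, and all other cells keep their intervals.

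Write $p_\pm=p_{K_\pm}(r)$. Then $p_K(r)=(p_++p_-)/2$, so (1) gives

$$h_r-w_r=p_+K_++p_-K_--\frac{p_++p_-}{2}\,K=t\,(p_+-p_-)\,\nu. \tag{2}$$

The left half is admitted first. Hence $p_+\ge p_-$, strictly when $r$ is interior to the interval of $K$. □

*Proof of Theorem 1.* A non-trivial cell of $w$ contains rows $D_i$ and $A_j$ with $s_i>s_j$, because $w$ is group-agnostic. Apply the lemma to $\nu=D_i-A_j$, for which

$$s(\nu)=s_i-s_j>0,\qquad \varphi(\nu)=\alpha s_i+\beta(1-s_j)>0.\qquad\square$$

### 3.4 Differences with Respect to Previous Work

The proof above is simpler than the earlier ones in three respects.

1. *No other cell is involved.* In Agarwal's construction, the extracted cell may jump over many others, and its score and group composition must be compared with theirs. Kleinberg and Mullainathan use auxiliary partitions whose cells are not sorted. Here all other cells cancel in (2).
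2. *There is no case analysis of the objectives.* The original proof of Theorem 1 compares the classifiers separately in three ranges of $r$. Identity (2) covers every rate and every linear objective.
3. *The construction does not depend on the objective or the group.* The original proof of Theorem 3 needs two constructions, one promoting applicants and one demoting them. We only change $\nu$.

**Adding Equity to Theorem 1**

**Theorem 2.** *If $w$ is a non-trivial group-agnostic simplification, then some partition strictly improves accuracy, fairness, and equity over $w$.*

*Proof.* The vector $\nu=D_i-A_j$ used above also has $e(\nu)=1$. □

### 3.5 General Case

**Theorem 3.** *If $w$ is a non-trivial graded simplification, then some partition strictly improves accuracy and fairness, and improves equity, over $w$.*

*Proof.* Take a non-trivial cell. The group with the larger index set realises every score in the cell, so the cell contains rows $x,y$ of that group with $s(x)>s(y)$. Apply the lemma to $\nu=x-y$. We have $s(\nu)>0$ and $e(\nu)=0$, and $\varphi(\nu)$ is either $\alpha s(\nu)$ or $\beta s(\nu)$. □

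**Remark.** This proof applies to any partition, graded or not, in which some cell contains two rows of the same group with different scores. It leaves equity exactly unchanged at every rate.

**Adding the Disadvantage Condition** The *disadvantage assumption* says that $s_i>s_j$ implies $a_i/d_i>a_j/d_j$.

**Theorem 4.** *Under the disadvantage assumption, if $w$ is a non-trivial graded simplification, then some partition strictly improves accuracy, fairness, and equity over $w$.*

For this variant, Agarwal refers the reader to the construction of Kleinberg and Mullainathan. We give a full proof in the appendix. In each of Theorems 1–4, our strict gains occur at a common rate, and $h$ has at most one more cell than $w$.

## 4 Trade-Offs between Fairness and Privacy

**Informal Version of Result** Under pure privacy, an event that has probability zero on one database has probability zero on all of them. Each disagreement between the two groups is forbidden by fairness on some database.

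### 4.1 Setup

An *input* is a pair consisting of a feature vector and a group in $\{0,1\}$. Let $Z$ be the set of inputs. A classifier is a map $h:Z\to\{0,1\}$. A *database* is a distribution on the set $Z\times\{0,1\}$ of labelled inputs. A learner $\mathcal A$ maps each database to a random classifier.

### 4.2 Privacy

Fix $\sigma>0$, and call two databases *neighbours* if their total variation distance is at most $\sigma$. The learner is *$(\epsilon,0)$-differentially private* (Dwork et al. 2006) if

$$\Pr[\mathcal A(P)\in E]\le \exp(\epsilon)\Pr[\mathcal A(P')\in E]$$

for all neighbours $P,P'$ and all events $E$.

### 4.3 Fairness

We allow any notion of approximate fairness with the following property.

> **(F)** For every ordered pair $z,z'$ of inputs from different groups, there is a finitely supported database $Q$ on which all classifiers with $h(z)=0$ and $h(z')=1$ are unfair.

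This is the property that the original proof asks of a reasonable notion, with $Q$ uniform on $(z,1)$ and $(z',0)$.

It holds for demographic parity, equal opportunity, and equalised odds, with any additive tolerance below $1$. These notions compare the acceptance rates of the two groups, either overall or conditional on a label. If $Q$ is uniform on $\{z,z'\}\times\{0,1\}$, all these rates are defined, and they equal $0$ in one group and $1$ in the other.

### 4.4 Result

**Theorem 5.** *Suppose that $\mathcal A$ is $(\epsilon,0)$-differentially private and, on every database, outputs an approximately fair classifier with probability one. Then no non-constant classifier is output with positive probability. If $Z$ is countable, the output is constant with probability one.*

*Proof.* Fix a database $P$. For $z,z'$ in different groups, let $E=\{h:h(z)=0,\ h(z')=1\}$, and take $Q$ from (F). Divide the line segment from $P$ to $Q$ into $m>1/\sigma$ equal steps. Each step joins two neighbours, so

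$$\Pr[\mathcal A(P)\in E]\le \exp(m\epsilon)\Pr[\mathcal A(Q)\in E]=0.$$

A classifier outside all these null events gives every input of one group the same label as every input of the other, so it is constant. If $Z$ is countable, the union of these events is also null. □

**Remark.** For learners that receive $N$ i.i.d. samples, with neighbours differing in one entry, take $m=N$ and replace $Q$ by any sample of positive probability under $Q^N$.

**Remark.** The original treatment is discrete, as it defines closeness by a sum over the domain. The last sentence of Theorem 5 does need countability. With features in $[0,1]$, a learner can ignore its data and output the indicator of a uniformly random input. It is private, almost surely fair in the three senses above, and never constant.

## 5 Conclusion and Future Work

The strict improvability of simple classifiers follows from identity (2), which turns one beneficial trade inside a cell into an improvement valid at all admission rates. The same argument applies to any other objective that is linear in the admitted population and gains from that trade.

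Like the earlier constructions, ours is randomised, and its gain may be small. It would be interesting to determine the largest simultaneous gain, and to characterise when a deterministic partition achieves a strict improvement.

## Appendix

## 6 Trade-Offs between Fairness and Interpretability (continued)

To gain equity, we add a second trade, $\tau_i=D_i-A_i$. It satisfies

$$|\tau_i|=s(\tau_i)=0,\qquad \varphi(\tau_i)=\alpha s_i+\beta(1-s_i)>0,\qquad e(\tau_i)=1.$$

The averaging step below is the usual proof of Chebyshev's sum inequality. As we recall it, Kleinberg and Mullainathan's argument has a similar case division and comparison of averages, and we claim no novelty for these.

*Proof of Theorem 4.* As shown in the proof of Theorem 3, each non-trivial cell contains rows $x,y$ of one group with $s(x)>s(y)$. The vector $x-y$ has positive $s$ and $\varphi$, and zero $e$.

**Case 1: some non-trivial cell meets both groups.** By gradedness, it contains both $A_i$ and $D_i$ for some $i$. Apply the Splitting Lemma to $\nu=x-y+\tau_i$, on which $s$, $\varphi$, and $e$ are all positive.

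**Case 2: every non-trivial cell lies within one group.** Let $u_i$ and $v_i$ be the scores of the cells containing $A_i$ and $D_i$ respectively. We first show that $u_i>v_i$ for some $i$.

A row in a trivial cell has the same score as its cell. For a non-trivial cell in $D$ with index set $I$, the definition of its score gives $\sum_{j\in I}d_j(v_j-s_j)=0$. For a non-trivial cell in $A$ with index set $I$, the disadvantage assumption gives

$$\Big(\sum_{i\in I}a_i\Big)\sum_{j\in I}d_j(u_j-s_j)=\sum_{i,j\in I}a_id_j(s_i-s_j)=\sum_{\substack{i,j\in I\\ s_i>s_j}}(a_id_j-a_jd_i)(s_i-s_j)>0.$$

Summing over cells, we obtain

$$\sum_j d_jv_j=\sum_j d_js_j\le\sum_j d_ju_j, \tag{3}$$

with strict inequality if there is a non-trivial cell in $A$.

Suppose that $u_j\le v_j$ for all $j$. Then equality holds in (3), so $u_j=v_j$ for all $j$ and there is no non-trivial cell in $A$. Hence $v_j=u_j=s_j$ for all $j$, which contradicts the non-triviality of $w$.

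Fix $i$ with $u_i>v_i$. One of these two scores differs from $s_i$, so the cell of $A_i$ or the cell of $D_i$ is non-trivial. Choose $x,y$ as above in that cell.

Now merge ties, and let $K$ and $L$ be the cells containing $A_i$ and $D_i$. For $0<\eta<\min(a_i,d_i)$, form a partition $w'$ by replacing them with $K+\eta\tau_i$ and $L-\eta\tau_i$. No cell changes its mass or score, so none changes its interval. No cell loses a row entirely, so one of these two cells still contains $x$ and $y$.

Apply the Splitting Lemma to that cell of $w'$, with $\nu=x-y$. By (1), the resulting partition $h$ satisfies

$$h_r-w_r=\eta\big(p_K(r)-p_L(r)\big)\,\tau_i+\lambda(r)\,(x-y).$$

Since $K$ precedes $L$, we have $p_K\ge p_L$, strictly in the interior of either cell's interval. Both coefficients are therefore non-negative at every rate, and both are positive in the interior of the split cell's interval. So none of the three objectives ever decreases, and all three increase strictly there. □
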